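# Width Times Degree: Shallow Universal Polynomial Networks in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A shallow universal polynomial network (SUPN) combines $N$ neurons $\tanh(p)$ whose polynomials $p$ share a lower index set $\Lambda$. Morrow et al. showed that SUPNs become universal as either $N$ or $\Lambda$ grows, but their error bounds use one neuron and only recover polynomial accuracy. We determine how much is gained by growing both, up to constant factors in the exponent, for two classes of targets in $L^2([-1,1]^D)$ as $D\to\infty$. Our lower bounds allow arbitrary continuous activations, unbounded weights, and index sets adapted to the target. They require the polynomials to have degree $D^{o(1)}$.

For tensor trains of bounded rank, $O(D^{2\sqrt d})$ parameters match the best polynomial of any fixed degree $d$. Examples of rank $O(d)$ show that the exponent cannot be lowered below $\lfloor\sqrt d\rfloor/2$. For normalized Lipschitz tree networks with two hidden layers, the worst-case error with $N\le D^a$ and $|\Lambda|\le D^b$ has exact order $((a+1)b)^{-1/2}$, for fixed $a\ge0$ and $b>1$. A fixed small error $\varepsilon$ therefore costs $D^{\Theta(1/\varepsilon)}$ parameters, against $D^{\Theta(1/\varepsilon^2)}$ at fixed width or fixed degree. The main tool is an $L^2$ version of the method of shifted partial derivatives.

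## 1 Introduction

A surrogate for a model with many inputs is useful only if its size grows moderately with the input dimension $D$. A polynomial of total degree $d$ has on the order of $D^d$ coefficients, and a general Lipschitz target requires $d$ of order $\varepsilon^{-2}$ for $L^2$ error $\varepsilon$. The exponent of $D$ is thus the quantity that a nonlinear ansatz should improve.

Morrow et al. (2025) proposed SUPNs, which replace the early layers of a deep network by polynomials. They prove universality along two routes, increasing either the width or the polynomial space. Their Corollary 3.1 shows that one neuron comes arbitrarily close to the best polynomial error on the same index set. This leaves the exponent of $D$ unchanged, and they defer adaptive index sets to future work.

We ask how far that corollary can be improved when both routes are used together. The answer is that *the exponents of the width and of the index set add in the parameter count, but multiply in the degree that the network can emulate*. Balancing them replaces the exponent $d$ by a multiple of $\sqrt d$. Among index sets of degree $D^{o(1)}$, no choice does better. We prove this for tensor trains (Theorem 5.1) and for Lipschitz tree networks with two hidden layers (Theorem 5.2). If the first-layer neurons may share inputs and their weighted sum is 1-Lipschitz, the upper bound loses only a factor $\sqrt{\log(1/\varepsilon)}$ in the exponent (Theorem 5.3).

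Earlier lower bounds for shallow networks in high dimensions concern affine pre-activations (Eldan & Shamir, 2016; Daniely, 2017; Nichani et al., 2023). Recent work treats Gaussian inputs (Bortolotto et al., 2026) and arbitrary ridge profiles under product measures (arXiv:2612.41251). On the cube, Hsu et al. (2021) approximate all 1-Lipschitz functions with $D^{O(1/\varepsilon^2)}$ ReLUs and prove a matching lower bound for random features. Theorem 5.2 shows that this exponent is also necessary for optimally chosen affine neurons, already on tree networks, and that polynomial pre-activations reduce it to its square root there.

The closest ideas come from arithmetic circuit complexity. Our tensor-train construction adapts the depth reductions of Agrawal & Vinay (2008) and Koiran (2012). Kayal (2012) introduced shifted partial derivatives to bound sums of powers of low-degree polynomials. Fournier et al. (2014) applied them to matrix products, and Kayal et al. (2014) and Kumar & Saraf (2014) combined them with random restrictions, as we do. Those results concern exact identities. Forbes et al. (2016) treat exact agreement on the Boolean cube, under restrictions on the degree of the whole circuit. We instead need a bound that survives constant $L^2$ error, although such an error gives no control of derivatives. Theorem 4.1 supplies this bound and is the main new ingredient.

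Section 2 defines the ansatzes and targets. Section 3 trades width for degree, and Section 4 proves the correlation bound. Section 5 combines them, and Section 6 discusses what remains open. The appendices contain supporting proofs.

## 2 Function approximation

Let $\Omega=[-1,1]^D$, $D\ge3$, carry the uniform probability measure. We write $\|\cdot\|_q$ for the $L^q$ norm and $\|\cdot\|=\|\cdot\|_2$. Lipschitz constants are Euclidean. For an integer vector, $|\nu|$ is its $\ell^1$ norm.

### 2.1 Ansatzes

**Polynomials.** A finite nonempty set $\Lambda\subset\mathbb N_0^D$ is *lower* if it is closed under decreasing entries. Put $\mathbb P_\Lambda=\operatorname{span}\{x^\nu:\nu\in\Lambda\}$ and $\deg\Lambda=\max_{\nu\in\Lambda}|\nu|$. Let $\Lambda_{\rm TD}(d)=\{\nu:|\nu|\le d\}$, and let $\Pi_d$ be the orthogonal projection onto the corresponding space.

The orthonormal Legendre coefficients of a Lipschitz function satisfy the classical inequality
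$$\sum_\nu\sum_i\nu_i(\nu_i+1)f_\nu^2\le\mathbb E\sum_i(1-x_i^2)(\partial_if)^2 .$$
Hence
$$\|f-\Pi_df\|^2\le\frac{\mathbb E\|\nabla f\|_{\ell^2}^2}{2(d+1)}.\tag{1}$$

**SUPNs.** A SUPN is a function $\sum_{\alpha=1}^Nc_\alpha\tanh(p_\alpha)$ with $p_\alpha\in\mathbb P_\Lambda$. It has $P=N(|\Lambda|+1)$ parameters. A *generalized SUPN* is a function $\sum_{\alpha=1}^N\sigma_\alpha(p_\alpha)$ with arbitrary continuous $\sigma_\alpha:\mathbb R\to\mathbb R$. The $L^2$ distances from $f$ to these two classes are denoted $E_{N,\Lambda}(f)$ and $E^*_{N,\Lambda}(f)$, so $E^*\le E$.

**Definition 2.1 (Admissible set).** Fix any sequence $\Delta_D\to\infty$ with $\Delta_D=D^{o(1)}$. A lower set is *admissible* if $\deg\Lambda\le\Delta_D$.

Admissible sets may be anisotropic and may depend on the target. The total-degree and hyperbolic-cross sets used by Morrow et al. have bounded degree whenever their size is polynomial in $D$, so they are then admissible for large $D$.

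### 2.2 Target functions

**Definition 2.2 (Tensor train; see Gorodetsky et al., 2019).** A *tensor train of rank at most $R$* is a scalar function $G_1(x_1)\cdots G_D(x_D)$, where each $G_i$ is a matrix with square-integrable entries and at most $R$ rows and columns.

**Definition 2.3 (Normalized network).** A *normalized two-hidden-layer network* is a function
$$f=\psi(z),\qquad z(x)=\sum_{l=1}^Dv_l\,\phi_l(w_l\cdot x),$$
where $|v_l|\le1$, $\|w_l\|_{\ell^2}\le1$, and $\psi$, the $\phi_l$ and $z$ are 1-Lipschitz. It is a *tree network* if the $w_l$ have disjoint supports and $\|v\|_{\ell^2}\le1$. In that case the condition on $z$ is automatic.

## 3 Polynomial approximation bounds

We first record which polynomials a SUPN can emulate, and then apply this to tensor trains. Say that a function has *cost at most $N$* if it is a uniform limit on $\Omega$ of width-$N$ SUPNs with the given index set. Costs are subadditive.

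**Lemma 3.1.** *A power $q^J$ with $q\in\mathbb P_\Lambda$ has cost at most $J+1$. A product of $J$ elements of $\mathbb P_\Lambda$ is a linear combination of $2^J$ such powers. A polynomial of degree at most $L$ in two elements of $\mathbb P_\Lambda$ has cost at most $(L+1)^3$.*

*Proof.* Choose $t_0$ with $\tanh^{(J)}(t_0)\ne0$. As in Pinkus (1999),
$$\delta^{-J}\sum_{l=0}^J(-1)^{J-l}\binom Jl\tanh(t_0+l\delta q)\longrightarrow\tanh^{(J)}(t_0)\,q^J$$
uniformly as $\delta\to0$. The second claim is the polarization identity
$$2^JJ!\,q_1\cdots q_J=\sum_{s\in\{\pm1\}^J}s_1\cdots s_J\,(s_1q_1+\dots+s_Jq_J)^J.$$
For the third, the forms of degree $l$ in $(p,q)$ are spanned by $(p+tq)^l$, $t=0,\dots,l$. ∎

**Theorem 3.1 (Width multiplies degree).** *Let $j\ge0$ and $k\ge1$ be integers, and put $d=(j+1)(k+1)-1$. Every tensor train $f$ of rank at most $R$ satisfies*
$$E_{N,\Lambda_{\rm TD}(k)}(f)\le\|f-\Pi_df\|$$
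*for some $N\le C(j,k)(DR)^j$. If $j=0$, one may take $N=1$.*

*Proof.* For $j=0$, use $S\tanh(\Pi_df/S)\to\Pi_df$ as $S\to\infty$, following Morrow et al. In general, expand $G_i=\sum_tG_{i,t}L_t(x_i)$ in Legendre polynomials, so that
$$\Pi_df=\sum_{|\nu|\le d}\ \prod_{i=1}^DG_{i,\nu_i}L_{\nu_i}(x_i).$$
Scan $\nu$ from left to right with a running sum. Whenever the sum exceeds $k$, mark the current position and reset the sum to zero. Each mark uses up at least $k+1$ of $|\nu|$, so there are $c\le j$ marks.

The *pattern* of $\nu$ lists the marked positions, the entries there, and the sums $t_0,\dots,t_c\le k$ over the possibly empty unmarked stretches. There are at most $C(j,k)D^j$ patterns. Within a pattern, stretch $l$ may be filled with any entries of sum $t_l$, independently of the other stretches. The terms with one pattern therefore add up to
$$V_0V_1\cdots V_c\prod_{i\text{ marked}}L_{\nu_i}(x_i).$$
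Here each $V_l$ is a matrix of polynomials of total degree at most $k$, and we have absorbed the constant matrices at the marks.

The matrix product is a sum of at most $R^c$ products of entries. Each Legendre polynomial splits into real linear factors. Thus $\Pi_df$ is a sum of at most $C(j,k)(DR)^j$ products, each having at most $d+j+1$ factors of degree at most $k$. Apply Lemma 3.1. ∎

## 4 Correlation bounds

We now exhibit polynomials that are almost orthogonal to every small generalized SUPN. Arrange $mn\le D$ of the variables in $m$ rows of length $n$. Let $\mathbf K=(K_1,\dots,K_r)$ be positive integers with sum $d$, where $r\le m$ and $K_l\le n$. Let $\mathcal A$ be the family of subsets of the array that meet exactly $r$ rows, in $K_1,\dots,K_r$ elements in some order. Define
$$h_{\mathbf K}=m^{-r/2}n^{-d/2}\sum_{A\in\mathcal A}\chi_A,\qquad\chi_A=\prod_{i\in A}\sqrt3\,x_i .$$
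The $\chi_A$ are orthonormal, and $|\mathcal A|\le m^rn^d$.

**Theorem 4.1 (Correlation bound).** *Let $k,K$ be integers with $0\le k\le K$ and $1\le K\le\min_lK_l$. Let $\Lambda$ be a lower set with $\deg\Lambda\le\Delta$, where $\Delta\ge1$. Let $\lambda$ be the number of its indices with exactly $k+1$ nonzero entries. Every generalized SUPN $F$ with width $N$ and index set $\Lambda$ satisfies*
$$|\langle F,h_{\mathbf K}\rangle|\le C\left[(\Delta\log D)^C\sqrt{\frac{N}{m^{r(1-k/K)}}}+\sqrt{\frac{\lambda}{n^{k+1}}}\right]\|F\|,\tag{2}$$
*where $C$ depends only on $d$.*

We place the relevant coefficients of $F$ on the diagonals of matrices of shifted derivatives. The chain rule bounds the ranks of these matrices. A suitable distribution of the shifts bounds their Frobenius norms using $\|F\|$ alone.

*Proof.* Throughout, $C$ depends only on $d$. By Weierstrass's theorem, we may assume that the activations are polynomials.

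**Step 1: Passage to the torus.** A coordinate of a uniform point on the sphere $S^2$ is uniform on $[-1,1]$. We may therefore write $x_i=\rho_i\cos\theta_i$, where $\theta$ is uniform on the torus and independent of $\rho\in[0,1]^D$. For fixed $\rho$, put
$$G(\theta)=F(\rho_1\cos\theta_1,\dots,\rho_D\cos\theta_D)=\sum_\alpha\sigma_\alpha(\tilde p_\alpha(\theta)).$$
Since $\Lambda$ is lower, every frequency $\zeta$ of $\tilde p_\alpha$ satisfies $(|\zeta_1|,\dots,|\zeta_D|)\in\Lambda$. Since $G$ is even in each variable,
$$\langle F,\chi_A\rangle=3^{d/2}\,\mathbb E_\rho\Big[\hat G(1_A)\prod_{i\in A}\rho_i\Big],$$
where $1_A$ is the indicator vector of $A$. Also $\mathbb E_\rho\|G\|\le\|F\|$. It suffices to bound $m^{-r/2}n^{-d/2}\sum_{A\in\mathcal A}|\hat G(1_A)|$ by the right side of (2) with $G$ in place of $F$.

**Step 2: Random blocks.** Choose $r$ disjoint groups of $m'=\lfloor m/r\rfloor$ rows uniformly at random. In each row of group $l$, independently choose a uniform $K_l$-subset, called a *block*. Let $U$ be the union of all blocks. Let $\mathcal B\subset\mathcal A$ consist of the $(m')^r$ unions of one block from each group, and put $X=\sum_{A\in\mathcal B}|\hat G(1_A)|$.

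By symmetry, each $A\in\mathcal A$ lies in $\mathcal B$ with probability $(m')^r/|\mathcal A|$. Hence
$$\sum_{A\in\mathcal A}|\hat G(1_A)|=\frac{|\mathcal A|}{(m')^r}\,\mathbb EX,\qquad\frac{|\mathcal A|}{(m')^r}\le Cn^d.\tag{3}$$
Moreover, for any fixed set $S$ of variables,
$$\Pr(S\subset U)\le(d/n)^{|S|}.\tag{4}$$

Call the choice *good* if no index in $\Lambda$ has more than $k$ nonzero entries in $U$. If it is not good, then, as $\Lambda$ is lower, one of the indices counted by $\lambda$ is supported in $U$. This has probability $\beta\le\lambda(d/n)^{k+1}$.

The Cauchy–Schwarz and Bessel inequalities give $\mathbb EX^2\le(m')^{2r}|\mathcal A|^{-1}\|G\|^2$. The choices that are not good thus contribute at most $\sqrt{\beta|\mathcal A|}\,\|G\|$ to (3). This gives the second term of (2). Until Step 6, fix a good choice.

**Step 3: A distribution of shifts.** For $\xi\in\mathbb Z^D$, let $s(\xi)$ count its nonzero entries in $U$. Define a product probability measure on $\mathbb Z^D$ by
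$$\omega(\xi)\propto\kappa^{s(\xi)}e^{-|\xi|/\Delta},\qquad\kappa=\frac1{9d\Delta^2m^{1/K}} .$$
We claim that, for every $\zeta\in\mathbb Z^D$,
$$\sum_\xi\sqrt{\omega(\xi)\,\omega(\xi+\zeta)}\le e^{-|\zeta|/(12\Delta^2)}.\tag{5}$$

The left side factors over coordinates, and a coordinate with $\zeta_i=0$ contributes $1$. Put $W=\sum_{t\in\mathbb Z}e^{-|t|/\Delta}=\coth\frac1{2\Delta}\in[2\Delta,3\Delta]$. For an integer $y\ne0$ and $u=|y|/(2\Delta)$,
$$\sum_{t\in\mathbb Z}e^{-(|t|+|t+y|)/(2\Delta)}=(W+|y|)e^{-u}\le W(1+u)e^{-u}\le We^{-|y|/(12\Delta^2)}.$$
The last step uses $u-\log(1+u)\ge u^2/(2+2u)\ge u/(6\Delta)$.

For a coordinate outside $U$, the normalizing constant is $W$. For a coordinate in $U$, it is at least $1$. In that case every term also carries a factor at most $\sqrt\kappa\le1/W$, because $t$ and $t+y$ cannot both vanish. This proves (5).

**Step 4: The matrices and their traces.** Call $(A,\xi)\in\mathcal B\times\mathbb Z^D$ *regular* if $\xi$ vanishes on $A$ and is not identically $1$ on any block. For each $A$, this has $\omega$-probability at least
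$$1-d\kappa W-m\kappa^K\ge\tfrac12 .$$
A regular pair is determined by $\xi+1_A$, since $A$ is the union of the blocks on which this vector is identically $1$.

Select one variable in each block. For $A\in\mathcal B$, let $\partial_A$ be the product of the operators $-\mathrm i\,\partial/\partial\theta_i$ over the $r$ selected variables in $A$. Then
$$\widehat{\partial_AG}(1_A)=\hat G(1_A),\qquad\sum_{A\in\mathcal B}|\widehat{\partial_AG}(\zeta)|^2\le|\zeta|^{2r}|\hat G(\zeta)|^2.\tag{6}$$

The *level* of $\xi$ is the pair $(s(\xi),|\xi|)$. Each level $\ell$ contains finitely many vectors, and $\omega$ takes a constant value $\omega_\ell$ on them. Let $M_\ell$ be the square matrix indexed by the regular pairs with $\xi$ of level $\ell$, with entries
$$M_\ell\big[(A',\xi'),(A,\xi)\big]=\pm\,\widehat{\partial_AG}(\xi'+1_{A'}-\xi).$$
The sign of each column is chosen to make its diagonal entry equal to $|\hat G(1_A)|$. Thus $\sum_\ell\omega_\ell\operatorname{tr}M_\ell\ge X/2$. Since $|\operatorname{tr}M|\le\sqrt{\operatorname{rank}M}\,\|M\|_{\rm F}$, Cauchy–Schwarz gives
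$$X^2\le4\Big(\sum_\ell\omega_\ell\operatorname{rank}M_\ell\Big)\Big(\sum_\ell\omega_\ell\|M_\ell\|_{\rm F}^2\Big).\tag{7}$$

**Step 5: Ranks.** By the chain rule,
$$\partial_AG=\sum_{\alpha=1}^N\sum_{j=1}^r\sigma_\alpha^{(j)}(\tilde p_\alpha)\,Q_{\alpha,j,A},$$
where $Q_{\alpha,j,A}$ is a linear combination of products of $j$ derivatives of $\tilde p_\alpha$. As the choice of blocks is good, its frequencies satisfy $s(\zeta)\le rk$ and $|\zeta|\le r\Delta$.

Column $(A,\xi)$ of $M_\ell$ lists Fourier coefficients of $\pm e^{\mathrm i\xi\cdot\theta}\partial_AG$, at frequencies that do not depend on the column. This function lies in the span of the functions $\sigma_\alpha^{(j)}(\tilde p_\alpha)e^{\mathrm i\eta\cdot\theta}$ for which the level of $\eta$ differs from $\ell$ by at most $(rk,r\Delta)$ componentwise. So $\operatorname{rank}M_\ell$ is at most $Nr$ times the number of such $\eta$.

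Each such $\eta$ satisfies $\omega_\ell\le e^r\kappa^{-rk}\omega(\eta)$. Each $\eta$ arises for at most $(2rk+1)(2r\Delta+1)$ levels. Since $\sum_\eta\omega(\eta)=1$,
$$\sum_\ell\omega_\ell\operatorname{rank}M_\ell\le CN\Delta\,\kappa^{-rk}\le C\Delta^CN\,m^{rk/K}.\tag{8}$$

**Step 6: Frobenius norms.** Within column $(A,\xi)$, distinct rows give distinct frequencies $\zeta=\xi'+1_{A'}-\xi$. The level of $\xi+\zeta$ exceeds that of $\xi$ by exactly $(d,d)$. It follows that $s(\zeta)\ge d$ and $\omega(\xi+\zeta)\ge(\kappa/e)^d\omega(\xi)$.

For fixed $\zeta$, Markov's inequality and (5) show that the $\xi$ with the latter property have total mass at most
$$B(\zeta)=\min\big\{1,\ (e/\kappa)^{d/2}e^{-|\zeta|/(12\Delta^2)}\big\}.$$
Together with (6), this yields
$$\sum_\ell\omega_\ell\|M_\ell\|_{\rm F}^2\le\sum_\zeta\mathbf 1_{\{s(\zeta)\ge d\}}\,|\zeta|^{2r}B(\zeta)\,|\hat G(\zeta)|^2.\tag{9}$$
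On the right, only the indicator depends on the blocks. By (4), its expectation is at most $(d|\zeta|/n)^d$. Furthermore,
$$\sup_\zeta|\zeta|^{2r+d}B(\zeta)\le C\big(\Delta^2\log(e/\kappa)\big)^{2r+d}\le C(\Delta\log D)^C.$$
Combining (7)–(9) gives
$$\mathbb E[X^2\mathbf 1_{\rm good}]\le C(\Delta\log D)^CN\,m^{rk/K}n^{-d}\|G\|^2 .$$
Take square roots, insert the result in (3), and divide by $m^{r/2}n^{d/2}$. This gives the first term of (2). ∎

**Remark 4.1 (The degree restriction).** For arbitrary activations, some restriction on the degree is necessary. Split $[-1,1]$ into $D$ equal cells, numbered from $0$. By standard polynomial approximation of the sign function, a polynomial $u$ of degree $D^{O(1)}$ computes the cell number within $D^{-D}/4$, outside a set of probability $D^{-3}$. Then $\sum_iD^{i-1}u(x_i)$ identifies the cell of $\Omega$ containing $x$, outside a set of probability $D^{-2}$. A bounded activation acting as a lookup table now approximates any 1-Lipschitz target within $O(D^{-1/2})$, with $N=1$ and $|\Lambda|=D^{O(1)}$.

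## 5 Best-approximation error

Correlation bounds give error bounds as follows. If $|\langle F,g\rangle|\le\delta\|F\|$, then
$$\|g-F\|^2\ge\|g\|^2-2\delta\|F\|+\|F\|^2\ge\|g\|^2-\delta^2.\tag{10}$$
All limits below are taken as $D\to\infty$.

### 5.1 Tensor trains

The one-neuron construction uses $\binom{D+d}d+1$ parameters to match $\Pi_df$. The next result shows that the right exponent has order $\sqrt d$.

**Theorem 5.1 (Square-root exponent).** *Fix an integer $d\ge1$ and $\eta>0$, and put $K=\lfloor\sqrt d\rfloor$.*

*(a) Every tensor train $f$ of rank at most $R$ satisfies $E_{N,\Lambda_{\rm TD}(K)}(f)\le\|f-\Pi_df\|$ with $P\le C(d)R^KD^{2K}$.*

*(b) There are polynomials $f_D$ of degree at most $d$, norm $1$, and tensor-train rank at most $(K+1)^2$ such that $E^*_{N,\Lambda}(f_D)\to1$ whenever $\Lambda$ is admissible and $P\le D^{K/2-\eta}$.*

*(c) There are also such polynomials for which $E^*_{N,\Lambda}(f_D)\to1$ whenever $\Lambda$ is admissible and permutation invariant and $P\le D^{K-\eta}$. For these targets the exponent is exact: $E_{N,\Lambda_{\rm TD}(K)}(f_D)\to0$ with $P=O(D^K)$.*

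*Proof.* For (a), take $j=k=K$ in Theorem 3.1 and note that $(K+1)^2-1\ge d$.

For (b) and (c), let $\mathbf K$ consist of $r=K$ copies of $K$, and put $f_D=h_{\mathbf K}/\|h_{\mathbf K}\|$. The norm $\|h_{\mathbf K}\|$ is bounded below in terms of $K$. When the variables are read row by row, membership in $\mathcal A$ is decided by two counters in $\{0,\dots,K\}$. They record the rows used so far and the elements chosen in the current row. Their transition matrices give a tensor train of rank at most $(K+1)^2$.

For (b), take $m=n=\lfloor\sqrt D\rfloor$. Let $k\ge0$ be the least integer with $|\Lambda|\le m^{k+1-\eta}$. Then $|\Lambda|\ge m^{k-\eta}$, so $N=O(m^{K-k-\eta})$. In particular $k<K$ for large $D$. The bracket in (2) is at most $m^{-\eta/2}D^{o(1)}$, and (10) applies.

For (c), take $n=K$ and $m=\lfloor D/K\rfloor$. Let $k$ be the largest number of nonzero entries of an index in $\Lambda$. By symmetry and the lower property, $|\Lambda|\ge\binom Dj$ for every $j\le k$. For large $D$, this gives $k<K$ and $N=O(m^{K-k-\eta})$. Since $\lambda=0$, we conclude as before.

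Finally, Lemma A.1 shows that this $f_D$ is within $o(1)$ of a polynomial of degree $K$ in $m^{-1/2}\sum_j\chi_{\text{row }j}$. By Lemma 3.1, that function has bounded cost over $\Lambda_{\rm TD}(K)$. ∎

### 5.2 Tree networks

Define
$$\mathcal E_D(a,b)=\sup_{f\text{ a tree network}}\ \inf\big\{E_{N,\Lambda}(f):N\le D^a,\ |\Lambda|\le D^b,\ \Lambda\text{ admissible}\big\}.$$
Note that the index set is chosen after the target.

**Theorem 5.2 (Product law).** *There are absolute constants $c,C>0$ such that, for all $a\ge0$ and $b>1$,*
$$\frac c{\sqrt{(a+1)b}}\le\liminf_{D\to\infty}\mathcal E_D(a,b)\le\limsup_{D\to\infty}\mathcal E_D(a,b)\le\frac C{\sqrt{(a+1)b}} .$$
*The same holds with $E^*$ in place of $E$. The upper bound is attained with total-degree sets.*

*Proof of the upper bound.* Order the variables so that the support of each $w_l$ is an interval. By shifting $\psi$, assume $\phi_l(0)=0$. Evaluate $f$ from left to right using two registers. One holds the partial sum of the current $w_l\cdot x$, and the other holds the partial sum of $z$. Round to the nearest multiple of $D^{-2}$ after each update.

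There are at most $2D$ roundings, so the computed function $\tilde f$ is uniformly within $1/D$ of $f$. Both registers stay in $[-\sqrt D-1,\sqrt D+1]$, so there are $O(D^5)$ states. The transition matrices express $\tilde f$ as a tensor train of rank $O(D^5)$.

Apply Theorem 3.1 to $\tilde f$ with $j=\max\{0,\lceil a/6\rceil-1\}$ and $k=\lceil b\rceil-1$. For large $D$, we have $N\le D^a$ and $|\Lambda_{\rm TD}(k)|\le D^b$. Also $d+1=(j+1)(k+1)\ge(a+1)b/7$. By (1), the error is at most $(2d+2)^{-1/2}+2/D$.

*Proof of the lower bound.* Let $r$ and $K$ be the least odd integers exceeding $4a$ and $4b$, respectively. Take $m=n=\lfloor\sqrt D\rfloor$. With the functions $\varphi_K$ and $\varphi_r$ of Lemma A.2, define
$$Y_j=\sqrt{\frac3m}\sum_{i=1}^mx_{ji},\qquad Z=\frac1{\sqrt m}\sum_{j=1}^m\varphi_K(Y_j),\qquad g=\varphi_r(Z).$$
Rescaling the activations shows that $g/(\sqrt3\operatorname{Lip}\varphi_K\operatorname{Lip}\varphi_r)$ is a tree network. The denominator is $O(\sqrt{Kr})=O(\sqrt{(a+1)b})$. Two applications of Lemma A.1 give $\|g\|\to1$. By (10), it remains to prove
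$$\sup_F|\langle F,g\rangle|\to0,\tag{11}$$
where $F$ ranges over the generalized SUPNs of norm at most $1$ that obey the constraints on $N$ and $\Lambda$.

First consider a fixed tuple $\mathbf K$ with at least $r$ entries, each at least $K$. Apply Theorem 4.1 with $k=\lfloor2b\rfloor<K/2$. The quantities under the square roots are $O(D^{a-r/4})$ and $O(D^{b-(k+1)/2})$. Both exponents are negative, so (11) holds with $h_{\mathbf K}$ in place of $g$.

We now approximate $g$ by a combination of these polynomials, using the notation of Appendix A. Fix $\delta>0$. Choose finite sums
$$\tilde\varphi=\sum_{t\ge K}c_t\mathrm{He}_t,\qquad\tilde\psi=\sum_{t\ge r}c'_t\mathrm{He}_t$$
within $\delta$ of $\varphi_K$ and $\varphi_r$ in $L^2(\gamma)$, with $\|\tilde\varphi\|_{L^2(\gamma)}=1$. Put
$$U_j=\sum_tc_t\,t!\,(3/m)^{t/2}e_t(x_{j1},\dots,x_{jm}),\qquad\tilde g=\sum_tc'_t\,t!\,m^{-t/2}e_t(U_1,\dots,U_m).$$

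By Lemma A.1, $U_j-\tilde\varphi(Y_j)\to0$ in every $L^q$ with $q<\infty$. So the $U_j$ themselves satisfy the hypotheses of that lemma. Let $\tilde Z=m^{-1/2}\sum_jU_j$. The differences $\varphi_K(Y_j)-U_j$ are independent and centered, whence
$$\|Z-\tilde Z\|=\|\varphi_K(Y_1)-U_1\|\le\delta+o(1).$$
The lemma also gives $\|\varphi_r(\tilde Z)-\tilde\psi(\tilde Z)\|\le\delta+o(1)$ and $\|\tilde\psi(\tilde Z)-\tilde g\|\to0$. Therefore
$$\|g-\tilde g\|\le(1+\operatorname{Lip}\varphi_r)\,\delta+o(1).$$

Expanding the products shows that $\tilde g$ is a finite linear combination of the $h_{\mathbf K}$ considered above, with coefficients independent of $D$. Thus (11) holds for $\tilde g$. Letting $\delta\to0$ proves it for $g$. ∎

**Corollary 5.1.** *Fix a small $\varepsilon>0$ and let $D$ be sufficiently large. With admissible index sets, the number of SUPN parameters needed to approximate every tree network within $\varepsilon$ is $D^{\Theta(1/\varepsilon)}$. If the width or the degree is bounded by a fixed positive integer, it is $D^{\Theta(1/\varepsilon^2)}$, with implied constants depending on that integer.*

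*Proof.* For the first claim, take $a=b$ in Theorem 5.2. For bounded width, take $a=0$ in the upper bound and $a=1$ in the lower bound. For degree at most $k_0$, take $b=2$ in the upper bound, whose proof then uses affine pre-activations, and $b=k_0+1$ in the lower bound. ∎

### 5.3 Overlapping weights

The gain over polynomials persists without the tree structure.

**Theorem 5.3.** *There is an absolute constant $C$ with the following property. For $0<\varepsilon<1/2$ and $D\ge D_0(\varepsilon)$, every normalized two-hidden-layer network is within $\varepsilon$ in $L^2$ of a SUPN with*
$$P\le D^{C\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}} .$$
*The index set does not depend on the target, and its degree is bounded in terms of $\varepsilon$.*

The proof splits $z$ into a polynomial and a remainder with small moments, and then expands a smoothed $\psi$ in the remainder. It is given in Appendix B. By Corollary 5.1, the order of the exponent is optimal among admissible sets, up to the factor $\sqrt{\log(1/\varepsilon)}$.

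## 6 Conclusion and future work

For tensor trains and tree networks, using width and degree together reduces the exponent of the parameter count to the order of its square root. Among index sets of degree $D^{o(1)}$, this order cannot be improved by adaptivity, larger weights, or other continuous activations.

Three questions remain open: the best constants in the exponents, the need for the logarithm in Theorem 5.3, and whether the degree restriction can be dropped for $\tanh$ itself. Our results concern best approximation at fixed accuracy and large $D$. The constructions use large weights, and we make no claim that training finds them.

## Appendix A: Hermite polynomials and functions

Let $\gamma$ be the standard Gaussian measure, $\mathrm{He}_t$ its monic orthogonal polynomials, and $e_t$ the elementary symmetric polynomials. The first lemma is classical; compare Rubin & Vitale (1980).

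**Lemma A.1.** *For each $m$, let $U_1,\dots,U_m$ be i.i.d. and centered, with a law that may depend on $m$. Suppose that their variance tends to $1$ and each moment is bounded in $m$. Then $Z_m=m^{-1/2}\sum_jU_j$ converges to $\gamma$ in distribution and with all moments. For every $t$ and $q<\infty$,*
$$\|\mathrm{He}_t(Z_m)-t!\,m^{-t/2}e_t(U_1,\dots,U_m)\|_q\to0 .$$

*Proof.* The first claim follows from Lyapunov's central limit theorem and Rosenthal's inequality. Put $s_l=\sum_j(U_j/\sqrt m)^l$. In every $L^q$, the sum $s_1$ is bounded, $s_2\to1$, and $s_l\to0$ for $l\ge3$. By Newton's identities, $m^{-t/2}e_t(U)$ is the coefficient of $y^t$ in $\exp(s_1y-s_2y^2/2+s_3y^3/3-\cdots)$. The corresponding coefficient of $\exp(s_1y-y^2/2)$ is $\mathrm{He}_t(s_1)/t!$. Hölder's inequality completes the proof. ∎

**Lemma A.2.** *For odd $K\ge1$, there is a bounded odd function $\varphi_K$ of unit norm in $L^2(\gamma)$ that is orthogonal to all polynomials of degree less than $K$ and satisfies $\operatorname{Lip}\varphi_K\le C\sqrt K$, with $C$ absolute.*

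*Proof.* Normalize the Hermite function $u(t)=e^{t^2/2}\frac{d^K}{dt^K}e^{-t^2}$. Orthogonality follows by integration by parts.

To bound $u'$, we use Sonin's argument. Since $u''=(t^2-2K-1)u$, the function $V=(u')^2+(2K+1-t^2)u^2$ satisfies $V'=-2tu^2$. Thus $V\le V(0)=u'(0)^2$. At a maximum of $|u'|$ we have $u''=0$, and hence $(u')^2=V$. Therefore
$$\operatorname{Lip}u=|u'(0)|=2^{K+1}\Gamma(K/2+1)/\sqrt\pi .$$
By Plancherel's theorem,
$$\sqrt{2\pi}\,\|u\|_{L^2(\gamma)}^2\ge\int\Big(\frac{d^K}{dt^K}e^{-t^2}\Big)^2dt=2^{K-1/2}\,\Gamma(K+\tfrac12).$$
Stirling's formula gives $(\operatorname{Lip}u)^2/\|u\|_{L^2(\gamma)}^2=O(K)$. ∎

## Appendix B: Proof of Theorem 5.3

It suffices to attain error $C\varepsilon$ with $C$ absolute. Constants in $O(\cdot)$ may depend on $\varepsilon$, but not on $D$ or $f$. Put
$$r=\big\lceil4\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}\big\rceil,\qquad\tau=\varepsilon\sqrt r/4,$$
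so that $e^{-\tau^2r}\le\varepsilon$. Let $\Lambda$ consist of the indices with $|\nu|\le\Delta$ and at most $r$ nonzero entries. The integer $\Delta\ge\varepsilon^{-2}$ is fixed in Step 2 and depends only on $\varepsilon$. Thus $|\Lambda|=O(D^r)$.

**Step 1: Splitting $z$.** Extend functions from $\Omega$ by repeated reflection in its faces. The extensions have period $4$ in each variable and the same Lipschitz constants. Define $Tg(x)=\mathbb E\,g(x+\tau Y)$, where $Y$ is a standard Gaussian vector. Put $u=z-Tz$, which is 2-Lipschitz.

For $x$ uniform on the period torus, almost surely
$$z(x+\tau Y)-z(x)=\tau\int_0^1\nabla z(x+s\tau Y)\cdot Y\,ds .$$
For each $s$, the point $x+s\tau Y$ is uniform on the torus and independent of $Y$. The Jensen and Minkowski inequalities give
$$\|u\|_q\le\tau\sqrt q\qquad(q\ge2).\tag{12}$$

The operator $T$ multiplies $\prod_i\cos(\pi\nu_i(x_i+1)/2)$ by $\exp(-\pi^2\tau^2\sum_i\nu_i^2/8)$. By (1), $z$ has variance at most $1$. So the component of $Tz$ orthogonal to all functions of at most $r$ variables has norm at most $e^{-\tau^2r}\le\varepsilon$.

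In the Legendre basis, this component corresponds to the indices with more than $r$ nonzero entries. The indices with $|\nu|>\Delta$ contribute at most $\varepsilon$, by (1). Hence the orthogonal projection $p$ of $Tz$ onto $\mathbb P_\Lambda$ satisfies $\|Tz-p\|\le2\varepsilon$.

**Step 2: Expanding $\psi$.** Let $\varrho$ be the probability density proportional to $(\sin(t/4)/t)^4$. It has a finite first absolute moment and exponential type $1$. Bernstein's inequality gives $\int|\varrho^{(j)}|\le1$. Therefore $\psi_\varepsilon(t)=\int\psi(t-\varepsilon s)\varrho(s)\,ds$ satisfies
$$|\psi-\psi_\varepsilon|\le C\varepsilon,\qquad|\psi_\varepsilon^{(j)}|\le\varepsilon^{1-j}\quad(j\ge1).$$
In particular, $\|f-\psi_\varepsilon(p+u)\|\le C\varepsilon$. By (12), the Taylor remainder of order $r$ in $u$ has norm at most
$$\varepsilon^{1-r}(\tau\sqrt{2r})^r/r!\le\varepsilon\,(e\sqrt2/4)^r\le\varepsilon .$$
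For $1\le j<r$, (12) also gives $\mathbb E\|\nabla(u^j)\|_{\ell^2}^2=O(1)$. By (1), we can fix $\Delta$ so that $\|u^j-\Pi_\Delta(u^j)\|\le\varepsilon^j$ for these $j$. Then
$$\Big\|f-\sum_{j=0}^{r-1}\frac1{j!}\,\psi_\varepsilon^{(j)}(p)\,\Pi_\Delta(u^j)\Big\|\le C\varepsilon.\tag{13}$$

**Step 3: The powers of $u$.** By Jackson's theorem, each $\phi_l$ is within $D^{-2}/2$ of a polynomial of degree $O(D^{5/2})$ on $[-\sqrt D,\sqrt D]$. Replace its variable $t$ by $(e^{\delta t}-1)/\delta$ with $\delta$ small. This yields a function $\tilde z$ that is uniformly within $1/D$ of $z$ on $\Omega$ and is a linear combination of $O(D^4)$ real exponentials of linear forms.

Each exponential is a product $\prod_ig_i(x_i)$ of positive continuous functions. This form is preserved by $T$ and by multiplication. With $\tilde u=\tilde z-T\tilde z$, the power $\tilde u^j$ is therefore a linear combination of $O(D^{4j})$ such products. Since $|u-\tilde u|\le2/D$, (12) gives $\|u^j-\tilde u^j\|=O(1/D)$.

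Consider one such product, scaled so that $\mathbb Eg_i=1$. Let $g_{i,t}$ be the Legendre component of $g_i$ of degree $t$. The component of the product of total degree $t$ is the coefficient of $y^t$ in the formal series
$$\prod_i\Big(1+\sum_{l\ge1}g_{i,l}\,y^l\Big)=\exp\Big(\sum_{l\ge1}q_l\,y^l\Big).$$
Taking logarithms shows that $q_l$ is a sum of univariate polynomials of degree at most $l$. Hence $\Pi_\Delta\prod_ig_i$ is a polynomial of degree at most $\Delta$ in $q_1,\dots,q_\Delta\in\mathbb P_\Lambda$. By Lemma 3.1, it is a linear combination of $O(1)$ powers $q^J$ with $q\in\mathbb P_\Lambda$ and $J\le\Delta$.

**Step 4: Counting neurons.** The orthonormal Legendre polynomials indexed by $\Lambda$ are bounded by $3^{\Delta/2}$, and $p$ has variance at most $1$. So $|p-\mathbb Ep|=O(D^{r/2})$ on $\Omega$. On this range, Jackson's theorem approximates $\psi_\varepsilon^{(j)}$ within $O(D^{-r/2})$ by a polynomial $Q_j$ of degree $D^r$.

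In (13), replace $u$ by $\tilde u$ and $\psi_\varepsilon^{(j)}$ by $Q_j$. This changes the error by $o(1)$, uniformly in $f$. The result is a linear combination of $O(D^{4r})$ functions $Q_j(p)q^J$, each of cost $O(D^{3r})$ by Lemma 3.1. Thus $N=O(D^{7r})$ and $P=O(D^{8r})$, which proves the theorem. ∎
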